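\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mes}{\mathrm{mes}}
\newcommand{\FF}{{\mathcal F}}

\begin{document}

\title[On the optimality of linear signals]
{On the optimality of linear signals in confidence estimation of a signal parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The classical lower bounds of parametric estimation compare a model with the linear Gaussian model having the same Fisher information. For errors of the order of the noise level, this comparison is the local asymptotic minimax theorem of H\'ajek and Le Cam \cite{ha,le,ib}. Confidence sets with small coverage errors require the same comparison far out in the tails.

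Ermakov obtained it for independent samples \cite{er12} and for a signal observed in Gaussian white noise of level $\epsilon$ \cite{er13} (see \cite{er25,er26} for later asymptotic results). By Theorem 2.5 in \cite{er13}, the local minimax probability that the normalized error leaves a set $u_\epsilon\Omega$ is at least $1+o(1)$ times the corresponding Gaussian probability. There the dimension is fixed, and $\Omega$ is a centrally symmetric convex body with smooth boundary of nonvanishing curvature. The zone is $\epsilon\ll u_\epsilon\ll\epsilon^{2/(2+\lambda)}$, where $\lambda\le1$ measures the smoothness of the signal. In this zone the signal can be replaced by a linear one with negligible error.

This approach treats the nonlinearity of the signal as an error of unknown sign. We ask whether it has a sign.

\smallskip
{\it Can a nonlinear signal ever admit a better confidence set than the linear signal with the same Fisher information?}
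\smallskip

For convex confidence sets the answer is no. We show that the Gaussian lower bound holds with no remainder term, for every noise level, in every dimension and for every convex set, symmetric or not. The only assumption on the signal is a Lipschitz condition, that is, an upper bound on the Fisher information. For Gaussian prior distributions and convex bodies we also find the case of equality: every nonlinear signal is strictly worse than the linear one. For nonconvex sets the answer can be yes. A local version of the bound contains the lower bound of Theorem 2.5 in \cite{er13}.

The nonasymptotic bounds known to us do not reach these probabilities. The van Trees inequality \cite{gl} gives the Gaussian bound for quadratic losses, and related bounds cover power and exponential moments \cite{yo,me}. The Ziv--Zakai method \cite{zz,be} bounds error probabilities through tests of two hypotheses (see also \cite{rt}). It gives inequality (\ref{2.3}) below for intervals and for slabs, so the one-dimensional case of (\ref{2.3}) is not new. For a ball of radius $u\gg\epsilon$ in $R^d$, however, passing to a slab loses a factor of order $(u/\epsilon)^{d-1}$. To our knowledge, the exact bound was not known even for a disc.

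The proof does not approximate the likelihood ratio. It has two parts.

First, the mean value of a homogeneous submodular functional of the likelihood decreases when the signals are moved closer together. This is an application of the Gaussian interpolation of Slepian and Kahane \cite{sl,ka}. For the supremum of the likelihood it is Mourtada's comparison theorem for the Wills functional \cite[Theorem 4.1]{mo}. Comparisons of the same kind for entropies are proved in \cite{al}.

Second, the largest posterior probability of a translate of $\Omega$ is not submodular, and we construct a submodular majorant that coincides with it on Gaussian densities. This construction is the main new step. The majorant is the integral of a sup-convolution. It is suggested by the fact that the first variation of such an integral is a moment measure \cite{cf,ck}. It uses the existence theorem of Berman and Berndtsson \cite{bb} and a Hessian estimate of Klartag \cite{kl}.

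\smallskip
Throughout, $\|\cdot\|$ is the norm of $L_2(0,1)$, $|\cdot|$ is the Euclidean norm, a prime denotes transposition, and $\mes$ is Lebesgue measure. The indicator of an event $A$ is $\chi(A)$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum, and $x_+=x\vee0$. The vector $\zeta$ is standard Gaussian in $R^d$, with distribution $\gamma$ and density $\varphi$, and $\Phi$ is the standard normal distribution function. Inequalities between symmetric matrices are inequalities between quadratic forms. All sets and loss functions are Borel.

\section{Lower bounds of efficiency for a fixed noise level}

\subsection{Minimax lower bound for convex confidence sets}

The observation is the process
\begin{equation}\label{2.1}
dY(t)=S(t,\theta)\,dt+\epsilon\,dw(t),\qquad t\in(0,1).
\end{equation}
Here $w$ is a Wiener process, $\epsilon>0$ is fixed, $S(\theta)=S(\cdot,\theta)\in L_2(0,1)$, and $\theta$ ranges over an open set $\Theta\subset R^d$. Let $J$ be a positive definite $d\times d$ matrix. We need one assumption.

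\smallskip
{\bf A1}. For all $\theta,\eta\in\Theta$,
$$
\|S(\theta)-S(\eta)\|^2\le(\theta-\eta)'J(\theta-\eta).
$$

If $\Theta$ is convex and $S$ is differentiable in $L_2(0,1)$, then A1 means that the Fisher information matrix $I(\theta)=\int_0^1S_\theta(t,\theta)S'_\theta(t,\theta)\,dt$ satisfies $I(\theta)\le J$ on $\Theta$. We call a signal {\it $J$-linear} if it is an affine function of $\theta$ with Fisher information $J$.

For a set $\Omega\subset R^d$ and a positive definite matrix $V$, put
\begin{equation}\label{2.2}
\beta(\Omega,V)=\inf_{a\in R^d}\PP(a+V^{1/2}\zeta\notin\Omega).
\end{equation}
If $\Omega$ is convex and centrally symmetric, the infimum is attained at $a=0$ by Anderson's theorem \cite{an}.

\begin{theorem}\label{t1}
Let $\Theta=R^d$ and let {\rm A1} hold. Then, for every convex set $\Omega$ and every estimator $\widehat\theta$,
\begin{equation}\label{2.3}
\sup_\theta\PP_\theta(\widehat\theta-\theta\notin\Omega)\ge\beta(\Omega,\epsilon^2J^{-1}).
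\end{equation}
If $l\ge0$ is a loss function with convex centrally symmetric sets $\{l\le s\}$, then
\begin{equation}\label{2.4}
\sup_\theta\EE_\theta\,l(\widehat\theta-\theta)\ge\EE\,l(\epsilon J^{-1/2}\zeta).
\end{equation}
\end{theorem}

For a $J$-linear signal the maximum likelihood estimator has error $\epsilon J^{-1/2}\zeta$. Thus the right-hand sides are the minimax risks for that signal, and they cannot be increased.

\medskip
\noindent{\bf Remark.} Convexity cannot be omitted. Let $d=1$, $\epsilon=1$ and
$$
S(t,\theta)=\sqrt2\,\nu^{-1}\cos(2\pi t-\nu\theta),\qquad\Omega=\{x:\cos\nu x>0\}.
$$
Then $I(\theta)\equiv1$. Take $\widehat\theta=\nu^{-1}\arg\int_0^1e^{2\pi it}\,dY(t)$. Its error lies in $\Omega$ exactly when $\int_0^1S(t,\theta)\,dY(t)>0$, which has probability $\Phi(1/\nu)$. On the other hand, the Fourier series of the indicator of $\Omega$ gives $1-\beta(\Omega,1)=1/2+O(e^{-\nu^2/2})$. So (\ref{2.3}) fails for large $\nu$. In particular, the observation (\ref{2.1}) is in general not a randomization of the observation of a $J$-linear signal.

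\subsection{Bayes lower bound. The case of equality}

Let $\Pi$ be the Gaussian distribution with mean $\theta_0$ and nondegenerate covariance matrix $\Sigma$. Put
$$
V=(\epsilon^{-2}J+\Sigma^{-1})^{-1}.
$$
Let $M$ be a Gaussian vector, independent of $\zeta$, with mean $\theta_0$ and covariance matrix $\Sigma-V$. For a $J$-linear signal and the prior $\Pi$, the posterior covariance matrix is $V$ and the posterior mean is distributed as $M$.

\begin{theorem}\label{t2}
Let {\rm A1} hold. Then, for every convex set $\Omega$ and every estimator $\widehat\theta$,
\begin{equation}\label{2.5}
\int_\Theta\PP_\theta(\widehat\theta-\theta\notin\Omega)\,\Pi(d\theta)\ge
\EE\Big[\beta(\Omega,V)-\PP(M+V^{1/2}\zeta\notin\Theta\mid M)\Big]_+.
\end{equation}
In particular, if $\Theta=R^d$, then
\begin{equation}\label{2.6}
\inf_{\widehat\theta}\int\PP_\theta(\widehat\theta-\theta\notin\Omega)\,\Pi(d\theta)\ge\beta(\Omega,V).
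\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
Let $\Theta=R^d$, let {\rm A1} hold, and let $\Omega$ be a bounded convex set with nonempty interior. Equality holds in {\rm(\ref{2.6})} if and only if $S$ is $J$-linear.
\end{theorem}

\subsection{Local lower bound. Moderate and large deviation probabilities}

For $b>0$ define the ellipsoid
$$
\Theta_b=\{\theta:|J^{1/2}(\theta-\theta_0)|<\epsilon b\}.
$$

\begin{theorem}\label{t4}
Let $\Theta_b\subset\Theta$, and let {\rm A1} hold on $\Theta_b$ with $(1+\omega)J$ in place of $J$, where $\omega\ge0$. Let $\Omega$ be a convex set with $p=\beta(\Omega,\epsilon^2J^{-1})>0$. Put $L=1+\ln(1/p)$ and $N=L+\sqrt{dL}$. Then, for every estimator $\widehat\theta$,
\begin{equation}\label{2.7}
\sup_{\theta\in\Theta_b}\PP_\theta(\widehat\theta-\theta\notin\Omega)\ge\Big(1-\omega N-\frac{5\sqrt{dN}}{b}\Big)\,p.
\end{equation}
\end{theorem}

To compare this with \cite{er13}, fix $d$ and a bounded convex set $\Omega_0$. Take $J=I(\theta_0)$ and $\Omega=u_\epsilon J^{-1/2}\Omega_0$ with $u_\epsilon\ge\epsilon$. Then $N=O(\epsilon^{-2}u_\epsilon^2)$. For the neighbourhood $|\theta-\theta_0|<C_\epsilon u_\epsilon$, the factor in (\ref{2.7}) is
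$$
1-O(\omega\,\epsilon^{-2}u_\epsilon^2)-O(C_\epsilon^{-1}).
$$
If $I(\theta)$ is H\"older continuous of order $\lambda$, then $\omega=O((C_\epsilon u_\epsilon)^\lambda)$. Letting $C_\epsilon\to\infty$ slowly, we obtain the lower bound of Theorem 2.5 in \cite{er13} in its zone $\epsilon^{-2}u_\epsilon^{2+\lambda}\to0$. The zone is needed only because the Fisher information may exceed $I(\theta_0)$ near $\theta_0$. If the Fisher information is constant, as in the estimation of the phases of several harmonics, then $\omega=0$ and no zone arises.

\subsection{Lower bound for confidence sets of arbitrary shape}

Confidence sets built from pivotal statistics or from the likelihood have a shape that depends on the observation. By a confidence set we mean any set $C(Y)\subset R^d$ such that $\chi(\theta\in C(Y))$ is jointly measurable in $\theta$ and $Y$. For the Wald ellipsoid, the bounds extend to all such sets of the same volume.

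\begin{theorem}\label{t5}
Let $\Omega=\{x:x'Jx\le r^2\}$ with $r>0$, and let $C(Y)$ be a confidence set with $\mes\,C(Y)\le\mes\,\Omega$ for all $Y$. Under the assumptions of Theorems {\rm\ref{t1}} and {\rm\ref{t4}} respectively, inequalities {\rm(\ref{2.3})} and {\rm(\ref{2.7})} hold with $\PP_\theta(\theta\notin C(Y))$ in place of $\PP_\theta(\widehat\theta-\theta\notin\Omega)$.
\end{theorem}

\section{Proofs of Theorems \ref{t1}, \ref{t2} and \ref{t4}, \ref{t5}}

Theorem \ref{t2} is proved first, and the minimax bounds are deduced from it. Replace $Y$ by $Y/\epsilon$ and $\theta$ by $V^{-1/2}(\theta-\theta_0)$. This preserves convexity and reduces Theorems \ref{t2} and \ref{t3} to the case
\begin{equation}\label{3.1}
\epsilon=1,\qquad\theta_0=0,\qquad V=\Id,\qquad J+\Sigma^{-1}=\Id.
\end{equation}
We assume (\ref{3.1}) and A1 until the end of the proof of Theorem \ref{t2}.

For functions of the observation, $\PP$ and $\EE$ without an index refer to pure noise, $Y=w$. Let $\pi$ be the density of $\Pi$. Put
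$$
\mathcal L_S(\theta)=\frac{d\PP_\theta}{d\PP}=\exp\Big\{\int_0^1S(t,\theta)\,dw(t)-\frac12\|S(\theta)\|^2\Big\}.
$$
By A1 and Kolmogorov's criterion, we may take $\mathcal L_S$ continuous on $\Theta$. Let $f_S=\pi\mathcal L_S$ on $\Theta$ and $f_S=0$ outside $\Theta$. The function $f_S$ is almost surely integrable, and for any confidence set
\begin{equation}\label{3.2}
\int_\Theta\PP_\theta(\theta\notin C(Y))\,\Pi(d\theta)=\EE\int_{R^d\setminus C(Y)}f_S(\theta)\,d\theta.
\end{equation}
Let $T$ be a $J$-linear signal, and define $\mathcal L_T$ and $f_T$ in the same way. Completing the square and using (\ref{3.1}), we get
\begin{equation}\label{3.3}
\pi(\theta)\mathcal L_T(\theta)=m\,\varphi(\theta-X),\qquad\theta\in R^d.
\end{equation}
Here $m=\int\pi\mathcal L_T\,d\theta$ and $X$ is the posterior mean. Under the probability measure $m\,d\PP$, the vector $X$ is distributed as $M$.

A function $F$ of nonnegative vectors, or of nonnegative functions, is called homogeneous if $F(cu)=cF(u)$ for $c>0$ and $F(0)=0$. It is called supermodular if
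$$
F(u\vee v)+F(u\wedge v)\ge F(u)+F(v),
$$
and submodular if the opposite inequality holds.

\begin{lemma}\label{l1}
Let $F:[0,\infty)^n\to R^1$ be Lipschitz, homogeneous and supermodular. Then, for all $\theta_1,\dots,\theta_n\in\Theta$,
$$
\EE F(\mathcal L_S(\theta_1),\dots,\mathcal L_S(\theta_n))\ge\EE F(\mathcal L_T(\theta_1),\dots,\mathcal L_T(\theta_n)).
$$
\end{lemma}

\begin{proof}
The function $H(x)=F(e^{x_1},\dots,e^{x_n})$ is supermodular on $R^n$ and satisfies $H(x_1+s,\dots,x_n+s)=e^sH(x)$. Convolution with a smooth compactly supported probability density preserves both properties. By dominated convergence, we may therefore suppose that $H$ is smooth and that its derivatives grow at most exponentially. The two properties give
\begin{equation}\label{3.4}
\partial_{ij}H\ge0\quad(i\ne j),\qquad\sum_j\partial_{ij}H=\partial_iH.
\end{equation}
Let $G^0$ and $G^1$ be the Gram matrices of $S(\theta_1),\dots,S(\theta_n)$ and of $T(\theta_1),\dots,T(\theta_n)$, and put $\Delta=G^1-G^0$. Let $\xi^0,\xi^1$ be independent centered Gaussian vectors with covariance matrices $G^0,G^1$. For $0\le s\le1$ define
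$$
x_i(s)=\sqrt{1-s}\,\xi^0_i+\sqrt s\,\xi^1_i-\tfrac12\big((1-s)G^0_{ii}+sG^1_{ii}\big).
$$
For $0<s<1$, Gaussian integration by parts and (\ref{3.4}) give
\begin{align*}
\frac{d}{ds}\EE H(x(s))&=\frac12\sum_{i,j}\Delta_{ij}\,\EE\,\partial_{ij}H(x(s))-\frac12\sum_i\Delta_{ii}\,\EE\,\partial_iH(x(s))\\
&=-\frac14\sum_{i\ne j}(\Delta_{ii}+\Delta_{jj}-2\Delta_{ij})\,\EE\,\partial_{ij}H(x(s)).
\end{align*}
By A1,
$$
\Delta_{ii}+\Delta_{jj}-2\Delta_{ij}=\|T(\theta_i)-T(\theta_j)\|^2-\|S(\theta_i)-S(\theta_j)\|^2\ge0.
$$
Hence $\EE H(x(0))\ge\EE H(x(1))$.
\end{proof}

Let $\FF$ be the set of integrable Borel functions $u:R^d\to[0,\infty)$, and write $\|u\|_1=\int|u|\,dx$. We call a functional $\Psi:\FF\to[0,\infty]$ {\it admissible} if it is nondecreasing, homogeneous, submodular and invariant under translations.

\begin{lemma}\label{l2}
Let $\Psi$ be admissible, and let $C(Y)$ be a confidence set such that
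\begin{equation}\label{3.5}
\int_{C(Y)}u\,dx\le\Psi(u)\qquad\text{for all $u\in\FF$ and all $Y$}.
\end{equation}
Let $u_0\in\FF$, $u_0\le\varphi$, and put $\beta_0=\|u_0\|_1-\Psi(u_0)$. Then
$$
\int_\Theta\PP_\theta(\theta\notin C(Y))\,\Pi(d\theta)\ge\EE\Big[\beta_0-\PP(M+\zeta\notin\Theta\mid M)\Big]_+.
$$
\end{lemma}

\begin{proof}
For $f\in\FF$ define
$$
Q(f)=\sup\{\|u\|_1-\Psi(u):\ u\in\FF,\ u\le f\}.
$$
The functional $Q$ is finite, nonnegative, homogeneous and invariant under translations, and $Q(\varphi)\ge\beta_0$. It has three further properties.

First, (\ref{3.5}) implies
\begin{equation}\label{3.6}
Q(f)\le\int_{R^d\setminus C(Y)}f\,dx.
\end{equation}

Second, $Q$ is supermodular. Indeed, if $u\le f$ and $v\le g$, then $u\vee v\le f\vee g$ and $u\wedge v\le f\wedge g$, while $\|u\|_1-\Psi(u)$ is supermodular in $u$.

Third,
\begin{equation}\label{3.7}
|Q(f)-Q(g)|\le\|f-g\|_1.
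\end{equation}
Indeed, if $u\le f$, then $\Psi(u\wedge g)\le\Psi(u)$ and $\|u\wedge g\|_1\ge\|u\|_1-\|f-g\|_1$.

Fix $\delta>0$. Choose disjoint sets $B_1,\dots,B_n\subset\Theta$ of diameter at most $\delta$ with $\Pi(\Theta\setminus\bigcup B_i)\le\delta$, and points $\theta_i\in B_i$. The function
$$
F(v_1,\dots,v_n)=Q\Big(\pi\sum_iv_i\,\chi(\,\cdot\in B_i)\Big)
$$
satisfies the assumptions of Lemma \ref{l1}. By Pinsker's inequality,
$$
\EE|\mathcal L_S(\theta)-\mathcal L_S(\eta)|\le\|S(\theta)-S(\eta)\|.
$$
Together with A1 and (\ref{3.7}), this shows that $\EE F(\mathcal L_S(\theta_1),\dots,\mathcal L_S(\theta_n))=\EE Q(f_S)+O(\delta)$. The same holds for $T$. Applying Lemma \ref{l1} and letting $\delta\to0$, we get
\begin{equation}\label{3.8}
\EE Q(f_S)\ge\EE Q(f_T).
\end{equation}
By (\ref{3.3}), (\ref{3.7}) and $Q\ge0$,
\begin{equation}\label{3.9}
Q(f_T)\ge m\Big[\beta_0-\int_{R^d\setminus\Theta}\varphi(\theta-X)\,d\theta\Big]_+.
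\end{equation}
The lemma follows from (\ref{3.2}), (\ref{3.6}), (\ref{3.8}) and (\ref{3.9}).
\end{proof}

For a positive continuous function $q$ on $R^d$, put
\begin{equation}\label{3.10}
\Psi_q(u)=\int_{R^d}\sup_{x\in R^d}\{u(x)\,q(z-x)\}\,dz.
\end{equation}
The integrand is lower semicontinuous, hence measurable. The integrand for $u\vee v$ is the maximum of the integrands for $u$ and $v$, and the integrand for $u\wedge v$ does not exceed their minimum. Thus $\Psi_q$ is submodular. The other conditions of admissibility are immediate.

The next lemma is proved in Section 4.

\begin{lemma}\label{l3}
Let $K$ be a nonempty bounded open convex set with $\int_Kx\varphi(x)\,dx=0$. There is a positive continuous function $q$ such that
\begin{equation}\label{3.11}
\int_{a+K}u\,dx\le\Psi_q(u)\qquad\text{for all $u\in\FF$ and $a\in R^d$},
\end{equation}
and
\begin{equation}\label{3.12}
\Psi_q(\varphi)=\gamma(K).
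\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}]
Suppose first that $\Omega$ is bounded and has nonempty interior. The function $a\mapsto\gamma(a-\Omega)=\PP(a+\zeta\in\Omega)$ is smooth and positive, and it vanishes at infinity. Let $a_0$ be a point of its maximum, and let $K$ be the interior of $a_0-\Omega$. Since the gradient vanishes at $a_0$,
\begin{equation}\label{3.13}
\int_Kx\varphi(x)\,dx=0,\qquad\gamma(K)=1-\beta(\Omega,\Id).
\end{equation}
The set $C(Y)=\widehat\theta-\Omega$ differs from a translate of $K$ by a null set. By Lemma \ref{l3}, we can apply Lemma \ref{l2} with $\Psi=\Psi_q$ and $u_0=\varphi$. Then $\beta_0=\beta(\Omega,\Id)$, and (\ref{2.5}) follows.

If $\Omega$ is unbounded and has nonempty interior, apply this result to $\Omega_n=\Omega\cap\{|x|<n\}$. We have $\beta(\Omega_n,\Id)\ge\beta(\Omega,\Id)$, and the left-hand side of (\ref{2.5}) for $\Omega_n$ converges to that for $\Omega$.

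If $\Omega$ has empty interior, it is a null set and both sides of (\ref{2.5}) equal $\Pi(\Theta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $\Sigma=\sigma^2J^{-1}$ in (\ref{2.6}) and let $\sigma\to\infty$. The distribution of $V^{1/2}\zeta$ converges in total variation to that of $\epsilon J^{-1/2}\zeta$. This gives (\ref{2.3}).

For (\ref{2.4}), apply (\ref{2.6}) and Anderson's theorem to $\Omega=\{l\le s\}$ and integrate over $s>0$. We get
$$
\int\EE_\theta\,l(\widehat\theta-\theta)\,\Pi(d\theta)\ge\int_0^\infty\PP(l(V^{1/2}\zeta)>s)\,ds.
$$
It remains to let $\sigma\to\infty$ and use Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
After a change of variables, $\epsilon=1$, $J=\Id$ and $\theta_0=0$. Put $\tau=b/\sqrt{dN}$. We may suppose that $\omega N+5/\tau<1$. We apply (\ref{2.5}) on $\Theta_b$ with the matrix $(1+\omega)\Id$ in A1 and with
$$
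\Sigma=\sigma^2\Id,\qquad\sigma^2=\tfrac12\,b\sqrt{N/d}.
$$
Then $V=(1+\kappa)^{-1}\Id$, where $\kappa=\omega+\sigma^{-2}$ and $\kappa N=\omega N+2/\tau<1$.

We first bound $\beta(\Omega,V)$. Let $A$ be any set with $\gamma(A)\ge p$. For $0<s<1/2$, Jensen's inequality gives
$$
s\,\EE[\,|\zeta|^2-d\mid\zeta\in A]\le\ln\big(p^{-1}\EE e^{s(|\zeta|^2-d)}\big)\le L+\frac{ds^2}{1-2s}.
$$
With $s^{-1}=2+\sqrt{d/L}$ this becomes $\EE[\,|\zeta|^2\mid\zeta\in A]\le d+2N$. By Jensen's inequality again, and since $d\le N^2$,
\begin{align*}
\PP(V^{1/2}\zeta\in A)&=(1+\kappa)^{d/2}\,\EE\big[e^{-\kappa|\zeta|^2/2}\chi(\zeta\in A)\big]\\
&\ge p\exp\{-\kappa N-d\kappa^2/4\}\ge p\,(1-\kappa N).
\end{align*}
Taking for $A$ the complements of the translates of $\Omega$, we get
\begin{equation}\label{3.14}
\beta(\Omega,V)\ge p\,(1-\omega N-2/\tau).
\end{equation}

Next, Chebyshev's inequality gives $\PP(|M|\ge b/2)\le4d\sigma^2/b^2=2/\tau$. We have $dN\ge d+L\ge2$ and $\tau>5$. Therefore, on the event $|M|<b/2$,
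\begin{align*}
\PP(M+V^{1/2}\zeta\notin\Theta_b\mid M)&\le\PP(|\zeta|\ge b/2)\le2^{d/2}e^{-b^2/16}\\
&\le p\exp\{-1-dN(\tau^2/16-1)\}\le p\,e^{1-\tau^2/8}\le p/\tau.
\end{align*}
By (\ref{3.14}), the right-hand side of (\ref{2.5}) is at least
$$
p\,(1-2/\tau)(1-\omega N-3/\tau)\ge p\,(1-\omega N-5/\tau).
$$
The left-hand side of (\ref{2.5}) does not exceed the supremum in (\ref{2.7}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
The proofs of (\ref{2.3}) and (\ref{2.7}) use (\ref{2.5}) only for matrices $V$ proportional to $J^{-1}$. So it suffices to prove (\ref{2.5}) for $C(Y)$ in this case.

After the reduction to (\ref{3.1}), $\Omega$ is a ball centered at zero. The functional $\Psi(u)=\mes(\Omega)\sup_xu(x)$ is admissible and satisfies (\ref{3.5}). Let $c$ be the value of $\varphi$ on the boundary of $\Omega$, and take $u_0=\varphi\wedge c$. Then $\|u_0\|_1-\Psi(u_0)=1-\gamma(\Omega)=\beta(\Omega,\Id)$, and Lemma \ref{l2} applies.
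\end{proof}

\section{Proofs of Lemma \ref{l3} and Theorem \ref{t3}}

The argument has four steps.

\smallskip
1. We represent the restriction of $\gamma$ to $K$ as the image of a measure $e^{-\psi(z)}dz$ under the map $\nabla\psi$.

2. We check that the Hessian of $\psi$ does not exceed $\Id$.

3. We deduce that $e^{-\psi}$ is the sup-convolution of $\varphi$ with some function $q$. This is the function of Lemma \ref{l3}.

4. We find the cases of equality in (\ref{3.11}) and derive Theorem \ref{t3} from them.
\smallskip

The first step is the following result of Berman and Berndtsson \cite[Theorem 1.1]{bb}.

\smallskip
{\it Let $P\subset R^d$ be a convex body with $0$ in its interior, and let $g$ be a positive smooth function on $R^d$ such that $\int_Pxg(x)\,dx=0$. Then there is a smooth convex function $\psi$ on $R^d$ such that $g(\nabla\psi)\det D^2\psi=e^{-\psi}$ and $\nabla\psi$ is a diffeomorphism of $R^d$ onto the interior of $P$.}
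\smallskip

Let $K$ be as in Lemma \ref{l3}. It contains its Gaussian barycenter $0$. Taking for $P$ the closure of $K$ and $g=\varphi$, we obtain a smooth convex function $\psi$ with
\begin{equation}\label{4.1}
\varphi(\nabla\psi(z))\det D^2\psi(z)=e^{-\psi(z)},\qquad z\in R^d,
\end{equation}
such that $\nabla\psi:R^d\to K$ is a diffeomorphism. The function $\psi$ is Lipschitz because $K$ is bounded. By (\ref{4.1}), $\int e^{-\psi}dz=\gamma(K)$. Since $\psi$ is convex, it follows that $\psi(z)\to\infty$ as $|z|\to\infty$.

The next estimate is due to Klartag \cite{kl} (see also \cite[Corollary 2.4]{fa}). We include a proof for the case at hand, using Caffarelli's method of second differences \cite{ca}.

\begin{lemma}\label{l4}
We have $D^2\psi(z)\le\Id$ for all $z\in R^d$.
\end{lemma}

\begin{proof}
Fix $h\ne0$ and put
$$
\delta(z)=\psi(z+h)+\psi(z-h)-2\psi(z),\qquad v(z)=\tfrac12\big(\nabla\psi(z+h)-\nabla\psi(z-h)\big).
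$$
The function $\delta$ is nonnegative and bounded. Define $r=r(h)\ge0$ by $\sup\delta=r^2|h|^2$.

For $\eta>0$ the function $\delta-2\eta\psi$ attains its maximum at some point $z_\eta$. Since $\psi$ is bounded below, $\delta(z_\eta)\to r^2|h|^2$ as $\eta\to0$. At $z=z_\eta$ we have
\begin{align}
\nabla\psi(z+h)+\nabla\psi(z-h)&=2(1+\eta)\nabla\psi(z),\label{4.2}\\
D^2\psi(z+h)+D^2\psi(z-h)&\le2(1+\eta)D^2\psi(z).\label{4.3}
\end{align}
The function $\ln\det$ is concave and increasing on positive definite matrices. By (\ref{4.3}), the second difference of $\ln\det D^2\psi$ at $z_\eta$ with step $h$ is therefore at most $2d\ln(1+\eta)$. On the other hand, $\ln\det D^2\psi=-\psi+|\nabla\psi|^2/2+\mathrm{const}$ by (\ref{4.1}). By (\ref{4.2}), the same second difference equals
$$
-\delta(z_\eta)+|v(z_\eta)|^2+\big((1+\eta)^2-1\big)|\nabla\psi(z_\eta)|^2.
$$
Hence
\begin{equation}\label{4.4}
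\limsup_{\eta\to0}|v(z_\eta)|\le r|h|.
\end{equation}

Now write
\begin{equation}\label{4.5}
\delta(z)=\int_0^1h'\big(\nabla\psi(z+sh)-\nabla\psi(z-sh)\big)\,ds.
\end{equation}
By convexity the integrand is nondecreasing in $s$, so it does not exceed $2|h||v(z)|$. Taking $z=z_\eta$ and using (\ref{4.4}), we get $r^2\le2r$. Thus
$$
\Lambda:=\sup_z\sup_{|e|=1}e'D^2\psi(z)e=\sup_hr^2(h)\le4.
$$

Suppose that $\Lambda>1$, so that $r\le\sqrt\Lambda\le\Lambda$. The integrand in (\ref{4.5}) also does not exceed $2\Lambda s|h|^2$. Using both bounds, we get
$$
r^2\le\int_0^1\min(2\Lambda s,2r)\,ds=2r-r^2/\Lambda.
$$
So $r(h)\le2\Lambda/(\Lambda+1)$ for all $h$, and $\Lambda\le4\Lambda^2/(\Lambda+1)^2$. This means $(\Lambda-1)^2\le0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
Define
\begin{equation}\label{4.6}
k(y)=\max_{x\in R^d}\big\{\psi(x+y)-|x|^2/2\big\},\qquad q=(2\pi)^{d/2}e^{-k}.
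\end{equation}
The maximum exists because $\psi$ is Lipschitz. The function $k$ is finite and convex, hence continuous. Putting $y=z-x$ in (\ref{4.6}), we see that
\begin{equation}\label{4.7}
\varphi(x)\,q(z-x)\le e^{-\psi(z)}\qquad\text{for all $x,z$}.
\end{equation}
By Lemma \ref{l4}, the expression maximized in (\ref{4.6}) is concave in $x$. For $y=z-\nabla\psi(z)$ it has the critical point $x=\nabla\psi(z)$, which is therefore a point of maximum. Thus (\ref{4.7}) is an equality for $x=\nabla\psi(z)$. It follows that $\Psi_q(\varphi)=\int e^{-\psi}dz=\gamma(K)$, which is (\ref{3.12}).

Comparing this equality with (\ref{4.1}), we get
$$
q(z-\nabla\psi(z))=\det D^2\psi(z).
$$
Choose $x=\nabla\psi(z)$ in (\ref{3.10}) and change variables. For any $u\in\FF$ we obtain
\begin{equation}\label{4.8}
\Psi_q(u)\ge\int u(\nabla\psi(z))\,q(z-\nabla\psi(z))\,dz=\int_Ku(x)\,dx.
\end{equation}
Since $\Psi_q$ is invariant under translations, (\ref{3.11}) follows.
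\end{proof}

\begin{lemma}\label{l5}
Let $q$ be given by {\rm(\ref{4.6})}, and let $u\in\FF$ be positive and continuous. If $\Psi_q(u)=\int_{a+K}u\,dx$, then $u(x)/\varphi(x-a)$ is constant on $a+K$.
\end{lemma}

\begin{proof}
We first show that $k$ is differentiable. The function $\psi$ is a smooth solution of the analytic elliptic equation (\ref{4.1}), so it is real analytic \cite{mr}. The expression maximized in (\ref{4.6}) is thus concave and analytic in $x$, and it tends to $-\infty$ as $|x|\to\infty$. It cannot be constant on a segment, so its point of maximum $x(y)$ is unique. This point satisfies $x(y)=\nabla\psi(x(y)+y)$ and lies in the bounded set $K$. By the rule for differentiating a maximum, $k$ is differentiable and $\nabla k(y)=x(y)$. In particular,
\begin{equation}\label{4.9}
\nabla k(z-\nabla\psi(z))=\nabla\psi(z).
\end{equation}

We may suppose that $a=0$. The difference of the integrands in (\ref{3.10}) and (\ref{4.8}) is nonnegative and lower semicontinuous, and its integral is zero. Hence it vanishes identically. So, for every $x_0=\nabla\psi(z)\in K$ and all $x$,
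$$
\ln u(x)-\ln u(x_0)\le k(z-x)-k(z-x_0).
$$
By (\ref{4.9}), the right-hand side is $-x_0'(x-x_0)+o(|x-x_0|)$ as $x\to x_0$. Thus the continuous function $g=\ln(u/\varphi)$ satisfies $g(x)\le g(x_0)+o(|x-x_0|)$ at every point $x_0\in K$. Its upper Dini derivative in every direction is nonpositive on $K$. Therefore $g$ is nonincreasing along every segment in $K$, in both directions, and so it is constant on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We assume (\ref{3.1}) and take $a_0$ and $K$ as in (\ref{3.13}). If $S$ is $J$-linear, then by (\ref{3.3}) the estimator $X+a_0$ gives equality in (\ref{2.6}).

Suppose conversely that equality holds. Let $\theta_1,\theta_2,\dots$ be a dense sequence in $R^d$. For fixed $z$, apply Lemma \ref{l1} to
$$
F(v_1,\dots,v_n)=-\max_{i\le n}\pi(\theta_i)\,q(z-\theta_i)\,v_i.
$$
Let $n\to\infty$ and integrate over $z$. This gives $\EE\Psi_q(f_S)\le\EE\Psi_q(f_T)=\gamma(K)$.

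The function $a\mapsto\int_{a+K}f_S\,d\theta$ is continuous and positive, and it vanishes at infinity. Let $\widehat a$ be a measurable point of its maximum. By (\ref{3.2}), equality in (\ref{2.6}) means that
\begin{equation}\label{4.10}
\EE\int_{\widehat a+K}f_S\,d\theta=\gamma(K).
\end{equation}
In view of (\ref{3.11}), we must have $\Psi_q(f_S)=\int_{\widehat a+K}f_S\,d\theta$ almost surely. By Lemma \ref{l5}, almost surely
\begin{equation}\label{4.11}
f_S(\theta)/\varphi(\theta-\widehat a)\ \text{ is constant on }\ \widehat a+K.
\end{equation}

Let $O$ be the union of all open balls on which $S$ coincides with some $J$-linear signal. We show that $\widehat a+K\subset O$ almost surely. By (\ref{3.1}),
\begin{equation}\label{4.12}
\ln\frac{f_S(\theta)}{\varphi(\theta)}=\int_0^1S(t,\theta)\,dw(t)+\frac12\big(\theta'J\theta-\|S(\theta)\|^2\big)+\mathrm{const}.
\end{equation}
Let $B$ be a fixed open ball on which the function (\ref{4.12}) is affine with positive probability. For $\theta,\eta\in B$, its second difference at the points $\theta$, $(\theta+\eta)/2$, $\eta$ is a Gaussian random variable with an atom at zero. So its variance and its mean both vanish. The vanishing of the variances shows that $S$ is affine on $B$. The vanishing of the means shows that $\theta'J\theta-\|S(\theta)\|^2$ is affine on $B$, that is, the Fisher information equals $J$ there. Hence $B\subset O$. Applying this to the countable family of balls with rational centers and radii, and using (\ref{4.11}), we get $\widehat a+K\subset O$ almost surely.

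Let $O_1,O_2,\dots$ be the connected components of $O$. Two affine maps that agree on an open set coincide, so $S$ equals a single $J$-linear signal $T_j$ on $O_j$. Let $m_j$ and $X_j$ be given by (\ref{3.3}) for $T_j$. The connected set $\widehat a+K$ lies in one component. If this component is $O_j$, then (\ref{3.3}) and (\ref{4.11}) give
$$
\widehat a=X_j,\qquad\int_{\widehat a+K}f_S\,d\theta=m_j\gamma(K).
$$
By (\ref{4.10}),
$$
1\le\sum_j\EE\big[m_j\,\chi(X_j+K\subset O_j)\big]=\sum_j\PP(M+K\subset O_j)=\PP(M+K\subset O).
$$
The vector $M$ has a positive density, so every point of $R^d$ belongs to $M+K$ with positive probability. Therefore $O=R^d$, and $S$ is $J$-linear.
\end{proof}

\bigskip
On the optimality of linear signals in confidence estimation of a signal parameter.

\smallskip
A signal depending on a multidimensional parameter is observed in Gaussian white noise. We prove that, among all signals with a given upper bound on the Fisher information, the linear signal minimizes the minimax probability that the estimation error leaves a given convex set. The inequality has no remainder term and holds for every noise level and in every dimension. For Gaussian priors and convex bodies, linear signals are the only minimizers of the Bayes risk. We also give a local version of the bound and a version for confidence sets of fixed volume and arbitrary shape.

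\end{document}
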